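# CLARKE'S THEOREM ON MAX FUNCTIONS WITHOUT MEASURE THEORY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A short proof is given of Clarke's theorem on the directional derivative and generalized gradient of $\max\{g(x,u):u\in U\}$, $x\in R^n$. The hypotheses are the original ones: $U$ is sequentially compact, and $g$ is upper semicontinuous, uniformly locally Lipschitz and regular in $x$, with upper semicontinuous partial generalized gradient. The original definition by limits of gradients is also retained. The gradients needed are found by maximizing a penalized function, and no use is made of Rademacher's theorem, Fubini's theorem or the calculus of generalized gradients. A final section gives a direct proof, along known lines, of Clarke's characterization of closed flow-invariant sets for Lipschitz multifunctions with nonempty compact values.

**Introduction.** Many of the nonsmooth functions met in optimization are pointwise maxima. Danskin [11] computed their directional derivatives when the functions being maximized are smooth (see [2] for later developments). Clarke's theorem [6, Theorem 2.1] covers smooth and convex data at once, and identifies the generalized gradient of the maximum as well.

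The proof in [6] rests on the fact that the generalized directional derivative is the support function of the convex hull of the limits of gradients [6, Proposition 1.4]. That fact is obtained from the theorems of Rademacher and Fubini by integrating along almost every line. The later treatment in [7, §2.8] takes the support function as the definition and argues from Lebourg's mean value theorem. To recover the statement about limits of gradients, one then needs the same measure-theoretic argument [7, Theorem 2.5.1]. Recent accounts of the gradient formula still use it [9, Theorem 13.26], [14, §7].

We show in this article that the theorem on max functions needs none of this. If a smooth function touches the maximum from above, it also touches an active function from above, and regularity forces both to be differentiable at the point of contact. A single quadratic penalization supplies points of contact with the slope required. These two facts are proved in §1 and yield the theorem in §2. Beyond elementary calculus and compactness, we use only that the convex hull of a compact subset of $R^n$ is compact and can be strictly separated from any point outside it. We have not found this proof in the literature, although its ingredients have precedents, which are indicated as they arise. The other theorem of [6], on flow-invariant sets, is treated independently in §3.

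**1. Locally Lipschitz functions.** In this section $h:R^n\to R$ is locally Lipschitz. We write $\nabla h$ for the (Fréchet) gradient and "co" for convex hull.

(1.1) DEFINITION. Let $Lh(x)$ be the set of limits $\lim\nabla h(x_i)$, where $x_i\to x$ and $h$ is differentiable at each $x_i$ (the choice $x_i=x$ is allowed). As in [6], put $\partial h(x)=\operatorname{co}Lh(x)$ and

$$h^\circ(x;v)=\limsup_{y\to x;\ \delta\downarrow0}\frac{h(y+\delta v)-h(y)}{\delta},\qquad h'(x;v)=\lim_{\delta\downarrow0}\frac{h(x+\delta v)-h(x)}{\delta}.$$

We call $h$ *regular* at $x$ if $h'(x;v)$ exists and equals $h^\circ(x;v)$ for every $v$.

The set $Lh(x)$ is bounded by a local Lipschitz constant and is closed by a diagonal argument, so $\partial h(x)$ is compact. We do not assume it to be nonempty. The definitions give

$$\zeta\cdot v\le h^\circ(x;v)\quad\text{for all }\zeta\in\partial h(x).\tag{1.2}$$

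Indeed, it suffices to consider $\zeta=\lim\nabla h(x_i)$, and we may choose $\delta_i\downarrow0$ so that $[h(x_i+\delta_iv)-h(x_i)]/\delta_i$ lies within $1/i$ of $\nabla h(x_i)\cdot v$.

(1.3) DEFINITION. The vector $p$ is a *supergradient* of $h$ at $z$ if

$$h(y)\le h(z)+p\cdot(y-z)+o(|y-z|)\quad\text{as }y\to z.$$

(1.4) LEMMA. *If $h$ is regular at $z$ and has a supergradient $p$ there, then $\nabla h(z)$ exists and equals $p$.*

PROOF. By (1.3), $h'(z;w)\le p\cdot w$ for all $w$. Taking $y=z+\delta w$ in the definition of $h^\circ(z;-w)$, we also find

$$-h'(z;w)\le h^\circ(z;-w)=h'(z;-w)\le-p\cdot w.$$

Hence $h'(z;w)=p\cdot w$. For small $\delta$ the quotients $[h(z+\delta w)-h(z)]/\delta$ have a common Lipschitz constant on the sphere $|w|=1$, so they converge uniformly there. This says that $\nabla h(z)=p$. Q.E.D.

The next lemma does not require regularity. It is an elementary form of the approximate mean value theorem (see [15], [8]), and we prove it by doubling the variables, as is done for viscosity solutions [10].

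(1.5) LEMMA. *Let $c<h^\circ(x;v)$ and $r>0$. Then at some point $z$ with $|z-x|<r$, the function $h$ has a supergradient $p$ satisfying $p\cdot v\ge c$.*

PROOF. Let $B$ be the closed ball of radius $r$ about $x$, and $K$ a Lipschitz constant for $h$ on $B$. By the definition of $h^\circ$, there is a segment $[a,a+\delta v]$ in the interior of $B$, with $\delta>0$, such that

$$h(a+\delta v)-c\delta>h(a).\tag{1.6}$$

For $\lambda>0$, let $(z,\tau)$ maximize

$$\Phi(y,t)=h(y)-ct-\lambda|y-a-tv|^2$$

over $B\times[0,\delta]$, and put $e=z-a-\tau v$. From $\Phi(z,\tau)\ge\Phi(a+\tau v,\tau)$ we get $\lambda|e|^2\le K|e|$, so $|e|\le K/\lambda$. Thus for large $\lambda$ the point $z$ is interior to $B$. For large $\lambda$ we also have $\tau>0$, since $\tau=0$ would give

$$h(a+\delta v)-c\delta=\Phi(a+\delta v,\delta)\le\Phi(z,0)\le h(z)\le h(a)+K^2/\lambda,$$

contrary to (1.6).

Fix such a $\lambda$ and set $p=2\lambda e$. Maximality in $y$ reads

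$$h(y)\le h(z)+p\cdot(y-z)+\lambda|y-z|^2\qquad(y\in B),$$

so $p$ is a supergradient at $z$. Maximality in $t$, with $\tau>0$, gives $0\le\Phi_t(z,\tau)=p\cdot v-c$. Q.E.D.

**2. Max functions.** We can now prove Clarke's theorem. A subscript $x$ indicates an operation applied to $g(\cdot,u)$. Condition (d) below is upper semicontinuity of $\partial_xg$ as defined in [6].

(2.1) THEOREM (CLARKE). *Let $U$ be a nonempty sequentially compact space, and suppose that $g:R^n\times U\to R$ satisfies:*

(a) *$g$ is upper semicontinuous;*

(b) *on each bounded subset of $R^n$, the functions $g(\cdot,u)$ have a common Lipschitz constant;*

(c) *each $g(\cdot,u)$ is regular at every point;*

(d) *if $\zeta_i\in\partial_xg(x_i,u_i)$ and $(x_i,u_i,\zeta_i)\to(x,u,\zeta)$, then $\zeta\in\partial_xg(x,u)$.*

*Put*

$$f(x)=\max_{u\in U}g(x,u),\qquad M(x)=\{u:g(x,u)=f(x)\},\qquad A(x)=\bigcup_{u\in M(x)}\partial_xg(x,u).$$

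*Then, for all $x$ and $v$ in $R^n$:*

(1) *$f$ is locally Lipschitz;*

(2) *$f'(x;v)$ exists;*

(3) *$f'(x;v)=f^\circ(x;v)=\max\{\zeta\cdot v:\zeta\in A(x)\}$;*

(4) *$\partial f(x)=\operatorname{co}A(x)$.*

REMARK. The compactness argument for (2.3) and the first three relations in (2.5) below follow [6]. The difference is that Lemmas (1.4) and (1.5) replace Rademacher's theorem, the support function formula and its corollary [6, (1.4), (1.10)]. Producing points of differentiability by means of a smooth majorant is an idea used by Borwein and Preiss [5] for convex functions. The squeezing in (2.2) is familiar from envelope theorems [1]. For the recovery of generalized gradients from dense sets of gradients, see [4].

PROOF. By (a) and sequential compactness, the maximum is attained. A finite supremum of functions with Lipschitz constant $K$ has Lipschitz constant $K$, so (b) gives (1).

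We first observe:

(2.2) *If $p$ is a supergradient of $f$ at $z$ and $u\in M(z)$, then $p=\nabla_xg(z,u)=\nabla f(z)$.*

For $g(\cdot,u)\le f$, with equality at $z$. Thus $p$ is a supergradient of $g(\cdot,u)$ at $z$, and hence its gradient by (c) and Lemma (1.4). Consequently

$$f(y)\ge g(y,u)=f(z)+p\cdot(y-z)+o(|y-z|),$$

and the opposite estimate holds by assumption. This proves (2.2).

Next we show that

$$Lf(x)\subset A(x).\tag{2.3}$$

Let $\zeta=\lim\nabla f(x_i)$ with $x_i\to x$, and choose $u_i\in M(x_i)$. A gradient is a supergradient, so (2.2) gives $\nabla f(x_i)\in\partial_xg(x_i,u_i)$. Passing to a subsequence, we have $u_i\to u$. By (a) and (1), $g(x,u)\ge\lim f(x_i)=f(x)$, so $u\in M(x)$. By (d), $\zeta\in\partial_xg(x,u)$, which proves (2.3).

Now fix $v$. Lemma (1.5) and (2.2) provide points $z_i\to x$ at which $f$ is differentiable and $\nabla f(z_i)\cdot v\ge f^\circ(x;v)-1/i$. These gradients are bounded, and a convergent subsequence yields

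$$\zeta_v\in Lf(x)\quad\text{with}\quad f^\circ(x;v)\le\zeta_v\cdot v.\tag{2.4}$$

For any $u\in M(x)$ and $\zeta\in\partial_xg(x,u)$, we obtain from (1.2), (c), the inequality $g(\cdot,u)\le f$, and (2.4) that

$$\begin{aligned}\zeta\cdot v\le g_x^\circ(x,u;v)=g_x'(x,u;v)&\le\liminf_{\delta\downarrow0}\frac{f(x+\delta v)-f(x)}{\delta}\\&\le\limsup_{\delta\downarrow0}\frac{f(x+\delta v)-f(x)}{\delta}\le f^\circ(x;v)\le\zeta_v\cdot v.\end{aligned}\tag{2.5}$$

By (2.3) we may take $\zeta=\zeta_v$, and then equality holds throughout. This proves (2) and (3).

Finally, (2.5) shows that no $\zeta\in A(x)$ can be strictly separated from the nonempty compact convex set $\partial f(x)$, since this set contains $\zeta_v$ for every $v$. Hence $\operatorname{co}A(x)\subset\partial f(x)$. The reverse inclusion follows from (2.3), and (4) is proved. Q.E.D.

REMARK. We have not reproved the support function formula for arbitrary Lipschitz functions. The function $-|x|$ at $0$ shows that Lemma (1.4) fails without regularity. The saving comes from using hypothesis (c) to *find* gradients.

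**3. Flow-invariant sets.** For completeness we give a direct proof of [6, Theorem 4.4]. No new idea is claimed in this section. The intermediate condition (3) below is that of Bony [3], and the use of the squared distance is standard (see [13], [8, Chapter 4]).

Let $X$ assign to each $x\in R^n$ a nonempty compact set $X(x)\subset R^n$. We assume that $X$ is *Lipschitz*: for some $K$ and all $x,y$, each point of $X(x)$ lies within $K|x-y|$ of $X(y)$. A *trajectory* is an absolutely continuous $x:[0,1]\to R^n$ with $\dot x(t)\in X(x(t))$ a.e.

Let $F$ be a nonempty closed set, with distance function $d$. It is *flow-invariant* if no trajectory starting in $F$ leaves $F$. The tangent cone $T_F(x)$ of [6] is the polar of the closed cone generated by $\partial d(x)$. Equivalently,

$$T_F(x)=\{v:\zeta\cdot v\le0\text{ for all }\zeta\in Ld(x)\}.$$

(3.1) LEMMA (FILIPPOV [12]). *If $w\in X(y)$, there is a $C^1$ trajectory with $x(0)=y$ and $\dot x(0)=w$.*

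PROOF. For a positive integer $m$, start from $(x_0,w_0)=(y,w)$. Put $x_{k+1}=x_k+w_k/m$, and choose $w_{k+1}\in X(x_{k+1})$ with $|w_{k+1}-w_k|\le K|w_k|/m$. Then $|w_k|\le C=e^K|w|$ for $k\le m$.

Let $(x^m,w^m)$ be the piecewise linear function equal to $(x_k,w_k)$ at $t=k/m$. Its components have Lipschitz constants $C$ and $KC$. Moreover $|\dot x^m-w^m|\le KC/m$ between the nodes, and $w^m(t)$ lies within $2KC/m$ of $X(x^m(t))$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a continuous pair $(x,\omega)$. In the limit, $x(t)=y+\int_0^t\omega$, $\omega(0)=w$, and $\omega(t)\in X(x(t))$. Q.E.D.

(3.2) THEOREM (CLARKE). *For $X$ and $F$ as above, these conditions are equivalent:*

(1) *$F$ is flow-invariant;*

(2) *$X(x)\subset T_F(x)$ for every $x\in F$;*

(3) *$(z-y)\cdot w\le0$ whenever $z\in R^n$, $y$ is a point of $F$ nearest to $z$, and $w\in X(y)$.*

PROOF. Assume (1), and take $z,y,w$ as in (3). The trajectory of Lemma (3.1) stays in $F$, so $|z-x(t)|^2\ge|z-y|^2$. Differentiating at $t=0$ gives (3).

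Assume (3). Let $x$ be a trajectory starting in $F$, and put $\rho(t)=d(x(t))^2$, an absolutely continuous function. Consider $t\in(0,1)$ at which $\rho$ and $x$ are differentiable and $\dot x(t)\in X(x(t))$. Let $y\in F$ be nearest to $x(t)$, and choose $w\in X(y)$ within $K|x(t)-y|$ of $\dot x(t)$. Since $\rho(s)\le|x(s)-y|^2$, with equality at $s=t$,

$$\rho'(t)=2(x(t)-y)\cdot\dot x(t)\le2(x(t)-y)\cdot(\dot x(t)-w)\le2K\rho(t).$$

Thus $e^{-2Kt}\rho(t)$ is nonincreasing, so $\rho\equiv0$ and (1) holds.

Assume (3) again, and let $x\in F$ and $v\in X(x)$. We claim that $\nabla d(z)\cdot v\le2K|z-x|$ wherever $\nabla d(z)$ exists. Letting $z\to x$ then gives (2). If $z\in F$, the gradient vanishes because $z$ minimizes $d$. Otherwise let $y\in F$ be nearest to $z$. Since $d\le|\cdot-y|$, with equality at $z$, we have $\nabla d(z)=(z-y)/|z-y|$. Some $w\in X(y)$ satisfies $|v-w|\le K|x-y|\le2K|x-z|$, and $\nabla d(z)\cdot w\le0$ by (3). The claim follows.

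Finally assume (2), and let $y\in F$ be nearest to $z\ne y$. For all $q$,

$$|z-y|-|q-z|\le d(q)\le|q-y|.$$

On the open segment from $y$ to $z$ the two bounds agree, and both have gradient $\nu=(z-y)/|z-y|$. Hence $\nabla d=\nu$ on that segment, and $\nu\in Ld(y)$. By (2), $\nu\cdot w\le0$ for all $w\in X(y)$, which is (3). Q.E.D.
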